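\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Adaptation to strong convexity]{Nesterov's method with learning rate $k^{-3/4}$ adapts to strong convexity at the best rate a schedule can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laborde and Oberman obtained a stochastic gradient method for convex functions by discretizing a coupled system of ODEs with learning rate $k^{-3/4}$. We ask what it does when the function happens to be strongly convex. With no change of parameters, its last iterate converges at the rate $k^{-3/4}$, while SGD tuned for the convex case stays at $k^{-1/2}$. We prove that $3/4$ is the best exponent for any method with predetermined coefficients which keeps the optimal convex rate. We also determine, up to an absolute factor, every way in which the rate constant can depend on the strong convexity parameter. The answer is a single summability condition, and it is attained by coupling the system to running averages at many time scales.
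\end{abstract}
\maketitle

\section{Introduction}

Laborde and Oberman \cite{LO} derived two stochastic versions of Nesterov's method from coupled systems of ODEs, one for strongly convex functions and one for convex functions. The first needs the strong convexity parameter $\mu$. The second uses the unusual learning rate $k^{-3/4}$, and converges at the rate $k^{-1/2}$ up to a logarithm. A user who cannot certify strong convexity has to run the second. How fast does it converge if the function is strongly convex after all, and could any other schedule do better?

For stochastic gradient descent (SGD), a learning rate which is optimal in the convex case gains no power of $k$ from strong convexity. We show that the algorithm of \cite{LO} gains a factor $k^{1/4}$, and that no method with predetermined coefficients gains more. Its rate constant can be improved, and we find all the constants which are possible.

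\subsubsection*{Notation}
The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, and has a minimizer $x^*$. We set $f^*=f(x^*)$ and $D=|x_0-x^*|$. We write $f_\lambda(x)=\lambda x^2/2$ for $x\in\mathbb R$, and $\mu_j=4^{-j}L$. The letter $C$ denotes absolute constants. These are large, and we have not tried to optimize them.

\subsection{Scheduled methods}
At step $k$ a method evaluates $\widehat g_k=\nabla f(y_k)+e_k$. Conditionally on the past, $e_k$ has mean zero and second moment at most $\sigma^2$. We call the method \emph{scheduled} if
\begin{equation}\label{sched}
y_k=x_0-\sum_{i<k}K_{ki}\,\widehat g_i
\end{equation}
for real numbers $K_{ki}$ chosen in advance. There is no restriction on their size or sign. This covers SGD, the heavy ball method and Nesterov's method, with any predetermined learning rates, momenta, batch sizes and restarts. The \emph{last iterate} is the point $y_k$ at which the gradient is evaluated.

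A method has \emph{convex exponent} $a>0$, with constant $c>0$, if for some $k_0$, in the absence of noise,
\begin{equation}\label{convexrate}
f_\lambda(y_k)\le \frac{x_0^2}{2c^2k^{a}}\qquad\text{for all }\lambda\in(0,L],\ k\ge k_0 .
\end{equation}
Any worst case $\mathcal O(k^{-a})$ guarantee for smooth convex functions implies \eqref{convexrate}. With noise, the best such guarantee has $a=1/2$ \cite{NY}.

\subsection{The best exponent for the last iterate}
Suppose that a scheduled method has convex exponent $a\le 1/2$, and that $\E[f(y_k)-f^*]=\mathcal O(k^{-b})$ for strongly convex $f$. For SGD this forces $a+b\le1$ (Remark~\ref{rem:sgd}). In general we prove (Proposition~\ref{prop:exponent}) that
\[
a+2b\le 2 .
\]
The algorithm of \cite{LO} with learning rate $k^{-b}$ gives equality for each $b\in[3/4,1)$ (Proposition~\ref{prop:LO}). In particular, the optimal convex rate is compatible with $b=3/4$ and with nothing better.

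The lower bound needs only one dimensional quadratics with Gaussian noise. It also bounds the cumulative error, even when the horizon $N$ is known: a scheduled method with regret $\mathcal O(\sqrt N)$ on convex functions has regret $\Omega(N^{1/4})$ on every $f_\mu$.

\subsection{The best rate constants}
Define the rate constant of a method by
\[
R(\mu)=\sup\ \limsup_{k\to\infty}\ \frac{k^{3/4}\,\E[f(y_k)-f^*]}{\sigma^2},\qquad 0<\mu\le L,
\]
where the supremum is over $\mu$-strongly convex $f$, initial points, $\sigma>0$ and admissible noise. The function $R$ is nonincreasing. We prove that every scheduled method satisfying \eqref{convexrate} with $a=1/2$ obeys
\begin{equation}\label{sumrule}
\sum_{j\ge0}\frac{c}{\sqrt{\mu_j}\,R(\mu_j)}\le C .
\end{equation}
Conversely, every nonincreasing function which obeys \eqref{sumrule} is attained up to an absolute factor, on all smooth strongly convex functions. See Propositions~\ref{prop:sumrule} and~\ref{prop:converse}. So $R(\mu)\asymp c/\sqrt\mu$ is possible at any one scale, but the scales share a fixed budget, as codewords do in Kraft's inequality.

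The algorithm of \cite{LO} has $R(\mu)\asymp c\sqrt L/\mu$: it spends the budget on well conditioned functions. Spreading the budget gives an algorithm which does not use $\mu$ and which, with $c^2=D/\sigma$, satisfies both of the following for all $k\ge1$:
\begin{align}
\E[f(y_k)-f^*]&\le C\Big(\frac{LD^2}{k^2}+\frac{\sigma D}{\sqrt k}\Big)&&\text{for convex $f$,}\label{intro1}\\
\E[f(y_k)-f^*]&\le C\,\frac{\log^2(4L/\mu)}{\sqrt\mu}\Big(\frac{L^{3/2}D^2}{k^3}+\frac{\sigma^{3/2}D^{1/2}}{k^{3/4}}\Big)&&\text{for $\mu$-strongly convex $f$.}\label{intro2}
\end{align}
The bound \eqref{intro1} is the optimal convex rate of Lan \cite{Lan}. By \eqref{sumrule}, $\log^2$ cannot be replaced by $\log$ in \eqref{intro2}. To our knowledge, no exponent above $1/2$ was previously known for the last iterate of a scheduled method with the optimal convex rate at all times. Table~\ref{tab} summarizes the results.

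\begin{table}[h]
\caption{Pairs of rates for $\E[f(y_k)-f^*]$ as $k\to\infty$, using the same parameters in both columns. Factors depending on $c,\sigma,D$ are omitted, as are all constants for SGD.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
&convex&$\mu$-strongly convex\\ \hline
SGD, learning rate $k^{-1/2}$&$\log(k)/\sqrt k$ \cite{LZ}&$k^{-1/2}$ \cite{BM}\\ \hline
Algorithm of \cite{LO} (Prop.~\ref{prop:LO})&$\log(k)/\sqrt k$ \cite{LO}&$\sqrt{L/\mu}\;\mu^{-1/2}k^{-3/4}$\\ \hline
Multiscale algorithm (Prop.~\ref{prop:rate})&$1/\sqrt k$&$\log^2(4L/\mu)\,\mu^{-1/2}k^{-3/4}$\\ \hline
Not attainable (Prop.~\ref{prop:sumrule})&$1/\sqrt k$&$\log(4L/\mu)\,\mu^{-1/2}k^{-3/4}$\\ \hline
\end{tabular}
\end{table}

\subsection{Outline of our approach}
On $f_\lambda$, the bias of a scheduled method is a polynomial in $\lambda$. The classical lower bounds for quadratics \cite{NY} use the degree of this polynomial. We show that the accumulated variance on a single $f_\mu$ can take the place of the degree, because it limits the growth of the polynomial in the complex plane. This step is a discrete form of Carleman's resolvent inequality \cite{Car}. An argument of Bernstein type then gives the exponent. To obtain \eqref{sumrule}, we show that each scale with small variance lowers the growth rate near the origin by a definite amount.

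The upper bounds come from Lyapunov functions. For the multiscale algorithm we use a different Lyapunov function for each $\mu$, although the algorithm stays the same.

\subsection{Other related work}
Without noise, Nesterov's convex method is known to benefit from strong convexity \cite{SBC,LSY}. Arjevani and Shamir \cite{AS} proved that oblivious methods which do not know $\mu$ cannot attain the accelerated linear rate. Theirs is the closest lower bound to ours, and it concerns exact gradients. Tradeoffs between speed and noise amplification are studied in \cite{MRJ,VSL} for methods with constant coefficients. The inequality \eqref{sumrule} was suggested by Bode's gain and phase relations for time invariant feedback \cite{Bode}. Recent work determines the optimal anytime last iterate rates of nonsmooth SGD for the convex class \cite{KS} and for the strongly convex class \cite{dF}, with a separate schedule for each.

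Rates close to $1/k$ are available without knowing $\mu$ if the problem is changed. One can report an average at which no gradient is evaluated, given more regularity \cite{PJ,BM}. One can ask for accuracy only at the end of a known horizon \cite{LZO,DBV}. One can also let the coefficients depend on the data: on bounded domains, regrets $\mathcal O(\sqrt N)$ and $\mathcal O(\log N)$ are then attainable together \cite{WLZ}. Our lower bound shows that no fixed choice of coefficients achieves this last pair.

\medskip
\paragraph{\textbf{Organization:}}
Section~\ref{sec:LO} treats the algorithm of \cite{LO}, and Section~\ref{sec:lower} proves the lower bounds. The multiscale algorithm is derived in Section~\ref{sec:deriv} and analyzed in Section~\ref{sec:upper}.

\section{The convex algorithm: Strongly convex case}\label{sec:LO}

Let $3/4\le b<1$, $0<c\le1/\sqrt L$, $h_k=c(k+1)^{-b}$ and $t_k=\sum_{i\le k}h_i$. Starting from $v_0=x_0$, the convex algorithm of \cite{LO} is
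\begin{equation}\label{LO}\tag{ASGD-C}
y_k=x_k+\frac{2h_k}{t_k}(v_k-x_k),\qquad
x_{k+1}=y_k-\frac{h_k}{\sqrt L}\widehat g_k,\qquad
v_{k+1}=v_k-\frac{h_kt_k}{2}\widehat g_k .
\end{equation}
Summing the dissipation inequality of \cite[Section 5.1]{LO} gives, for convex $f$,
\[
t_{k-1}^2\,\E[f(x_k)-f^*]+2\,\E|v_k-x^*|^2\le 2D^2+\sigma^2\sum_{i<k}h_i^2t_i^2 .
\]
For $k\ge1$, the point $y_k$ is a convex combination of $x_k$ and $v_k$, with weight $\mathcal O(1/k)$ on $v_k$. Hence $\E[f(y_k)-f^*]=\mathcal O(k^{-2(1-b)})$, with an extra factor $\log k$ on the noise term when $b=3/4$. In particular \eqref{convexrate} holds with $a=2-2b$.

\begin{proposition}\label{prop:LO}
If $f$ is $\mu$-strongly convex, then \eqref{LO} satisfies
\[
\limsup_{k\to\infty}\frac{\E[f(y_k)-f^*]}{h_k}\le\frac{6\sqrt L\,\sigma^2}{\mu}.
\]
For $f=f_\mu$ and independent $N(0,\sigma^2)$ noise, the left side is at least $\sqrt L\sigma^2/(4\mu)$.
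\end{proposition}

\begin{proof}
Take $x^*=0$ and $f^*=0$. Set $\beta=1/\sqrt L$ and $p_k=2(v_k-x_k)/t_k$. Then $y_k=x_k+h_kp_k$ and
\begin{equation}\label{xp}
x_{k+1}=x_k+h_k(p_k-\beta\widehat g_k),\qquad
p_{k+1}=\frac{t_k-2h_k}{t_{k+1}}\,p_k-h_k\frac{t_k-2\beta}{t_{k+1}}\,\widehat g_k .
\end{equation}
Since $t_k\to\infty$, the two fractions are $1+o(h_k)$ and $1+o(1)$. Here and below, the $o(\cdot)$ and $\mathcal O(\cdot)$ bounds are deterministic. With $\epsilon=\beta\mu/2\le\sqrt\mu/2$, define
\[
H^0=f(x)+\tfrac12|p|^2,\qquad H=H^0-\epsilon\langle p,x\rangle .
\]
Strong convexity gives $\frac12H^0\le H\le\frac32H^0$. Write $g=\nabla f(x)$. The derivative of $H$ in the direction $(p-\beta g,-g)$ is
\[
-\beta|g|^2-\epsilon|p|^2+\epsilon\beta\langle p,g\rangle+\epsilon\langle x,g\rangle
\le-\frac\beta4|g|^2-\frac\epsilon2|p|^2\le-\epsilon H^0\le-\frac{2\epsilon}3H,
\]
where we used $\langle x,g\rangle\le|g|^2/\mu$, Young's inequality and $|g|^2\ge2\mu f$.

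We have $|\nabla f(y_k)-\nabla f(x_k)|\le Lh_k|p_k|$. So the conditional mean of the increment in \eqref{xp} is $h_k$ times this direction, up to an error $o(h_k)\sqrt{H^0_k}$. For an increment $(\xi,\pi)$, the Taylor remainder of $H$ is at most $\frac L2|\xi|^2+\frac12|\pi|^2-\epsilon\langle\xi,\pi\rangle$. The mean of the increment contributes $\mathcal O(h_k^2)H_k^0$ to its expectation, and the noise contributes at most $(1+o(1))h_k^2\sigma^2$. Since $|\nabla H|=\mathcal O(\sqrt{H^0})$,
\[
\E H_{k+1}\le\Big(1-\big(\tfrac{2\epsilon}3+o(1)\big)h_k\Big)\E H_k+(1+o(1))h_k^2\sigma^2 .
\]
As $h_k/h_{k+1}=1+o(h_k)$, the ratio $u_k=\E H_k/h_k$ satisfies
\[
u_{k+1}\le\Big(1-\big(\tfrac{2\epsilon}3+o(1)\big)h_k\Big)u_k+(1+o(1))h_k\sigma^2 .
\]
Since $\sum h_k=\infty$, we get $\limsup u_k\le3\sigma^2/(2\epsilon)$. The upper bound follows from $f(x_k)\le2H_k$ and $|f(y_k)-f(x_k)|=\mathcal O(h_k)H_k$.

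For $f=f_\mu$, apply the same expansion to $H^0$. Its directional derivative is $-\beta g^2=-2\beta\mu f$, and its remainder is at least $\frac12\pi^2$. Using $\E H^0_k=\mathcal O(h_k)$,
\[
\E H^0_{k+1}\ge\E H^0_k-2\beta\mu h_k\,\E f(y_k)+\tfrac12h_k^2\sigma^2-o(h_k^2).
\]
If the lower bound failed, $\E H^0_k$ would eventually be strictly increasing. But it is nonnegative and tends to zero.
\end{proof}

\begin{remark}\label{rem:sgd}
No choice of learning rates $\alpha_k$ gives this behavior for SGD. On $f_\mu$ with independent $N(0,\sigma^2)$ noise, $s_k=\E y_k^2$ satisfies
\[
s_{k+1}=(1-\mu\alpha_k)^2s_k+\sigma^2\alpha_k^2\ge s_k+\tfrac12\sigma^2\alpha_k^2-2\mu^2s_k^2/\sigma^2 .
\]
Suppose $s_k=\mathcal O(k^{-b})$ with $0<b<1$. Then $\sum_{N\le k<2N}\alpha_k^2=\mathcal O(N^{1-2b})$, and Cauchy--Schwarz on dyadic blocks gives $\Sigma_N:=\sum_{k<N}|\alpha_k|=\mathcal O(N^{1-b})$. For $\lambda=\min\{L,1/(2\Sigma_N)\}$, the noiseless iterate on $f_\lambda$ has $|y_N|\ge|x_0|/2$. So \eqref{convexrate} forces $a\le1-b$.
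\end{remark}

\section{Lower bounds: All scheduled methods}\label{sec:lower}

In this section the noise is independent $N(0,\sigma^2)$, with $\sigma>0$.

\subsection{The exponent}

\begin{proposition}\label{prop:exponent}
Let $\bar y$ be a fixed convex combination of the iterates $y_0,\dots,y_N$ of a scheduled method. Suppose that, without noise, $f_\lambda(\bar y)\le x_0^2/(2\tau^2)$ for all $\lambda\in(0,L]$. If $\mu\le L$ and $\tau\sqrt\mu\ge6$, then the noisy iterates on $f_\mu$ satisfy, for every $x_0$,
\begin{equation}\label{regret}
\sum_{k=0}^N\E f_\mu(y_k)\ge\frac{\sigma^2}{10\mu}\Big(\frac{\tau\sqrt\mu}{6}-\log\big(2\tau\sqrt{\mu(N+1)}\big)\Big).
\end{equation}
In particular, \eqref{convexrate} implies that for every $\mu\in(0,L]$,
\begin{equation}\label{exponent}
\limsup_{k\to\infty}k^{1-a/2}\,\E f_\mu(y_k)\ge\frac{a\,c\,\sigma^2}{120\sqrt\mu}.
\end{equation}
\end{proposition}

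Let $K=(K_{ki})_{0\le k,i\le N}$ be the strictly lower triangular matrix in \eqref{sched}. Define
\[
T(\lambda)=\lambda(I+\lambda K)^{-1}K,\qquad m(\lambda)=\sum_{k,i}T_{ki}(\lambda)^2 .
\]
On $f_\lambda$ the vector of iterates is $x_0(I+\lambda K)^{-1}\mathbf 1-\lambda^{-1}T(\lambda)e$, where $e=(e_0,\dots,e_N)$. Hence
\begin{equation}\label{variance}
\sum_{k=0}^N\E f_\lambda(y_k)\ge\frac{\sigma^2}{2\lambda}\,m(\lambda).
\end{equation}
Without noise, $\bar y=x_0P(\lambda)$ for a real polynomial $P$ with $P(0)=1$. The first lemma bounds this polynomial in terms of the variance.

\begin{lemma}[Growth of the bias]\label{le:carleman}
For all $\lambda>0$ and $\zeta\in\mathbb C$,
\[
|P(\zeta)|\le2\sqrt{(N+1)(1+m(\lambda))}\;\exp\big(m(\lambda)\,|\zeta/\lambda-1|^2\big).
\]
\end{lemma}

\begin{proof}
Write $T=T(\lambda)$, $m=m(\lambda)$ and $z=\zeta/\lambda-1$. Let $u=(I+\zeta K)^{-1}\mathbf 1$ and $v=(I+\lambda K)^{-1}\mathbf 1$. Since $I+\zeta K=(I+\lambda K)(I+zT)$, we have $u=v-zTu$. The matrix $T$ is strictly lower triangular. So by Cauchy--Schwarz, $s_k=\sum_{i<k}|u_i|^2$ satisfies
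\[
s_{k+1}\le\Big(1+2|z|^2\sum_iT_{ki}^2\Big)s_k+2v_k^2 .
\]
Therefore $|u|^2\le2|v|^2\exp(2m|z|^2)$. Also $v=(I-T)\mathbf 1$, so $|v|^2\le2(1+m)(N+1)$. Finally, $P(\zeta)$ is a convex combination of the entries of $u$.
\end{proof}

Set $Q(\omega)=\tau\omega P(\omega^2)$. The hypothesis on $\bar y$ says that $|Q|\le1$ on $[-\sqrt L,\sqrt L]$, and $Q'(0)=\tau$. For $0<r\le\sqrt L$, let $S(r)$ be the least $S\ge0$ such that
\[
\log|Q(\omega)|\le S\im\omega\quad\text{on}\quad B_r=\{|\omega|<r,\ \im\omega>0\}.
\]
This number is finite because $Q$ is locally Lipschitz, and it is nondecreasing in $r$.

\begin{lemma}[Bounds on the growth rate]\label{le:slope}
Let $6/\tau\le r\le\sqrt L$. Then
\[
\frac\tau3\le S(r/2)\le\frac2r\Big(5m(r^2)+\log\big(2\tau r\sqrt{N+1}\big)\Big).
\]
\end{lemma}

\begin{proof}
Since $Q$ has real coefficients, $|Q|\le\exp(3S(r/2)/\tau)$ on the whole circle $|\omega|=3/\tau$. Cauchy's estimate for $Q'(0)$ gives $3\le\exp(3S(r/2)/\tau)$, which implies the first inequality.

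Let $\Lambda>0$ be the quantity in large parentheses. On $|\omega|=r$ we have $|\omega^2/r^2-1|\le2$, so Lemma~\ref{le:carleman} gives $\log|Q|\le\Lambda$ there. On $[-r,r]$ we have $\log|Q|\le0$. Comparison with the harmonic measure of the arc in $B_r$ yields
\[
\log|Q(\omega)|\le\frac{2\Lambda}\pi\arctan\frac{2r\im\omega}{r^2-|\omega|^2}\le\frac{2\Lambda}r\im\omega\qquad\text{on }B_{r/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
Lemma~\ref{le:slope} with $r=\sqrt\mu$ bounds $m(\mu)$ from below, and \eqref{variance} gives \eqref{regret}. For \eqref{exponent}, take $\bar y=y_N$ and $\tau=cN^{a/2}$, and use $\sum_{k=1}^Nk^{a/2-1}\sim(2/a)N^{a/2}$.
\end{proof}

\subsection{The rate constant}

\begin{proposition}\label{prop:sumrule}
If a scheduled method satisfies \eqref{convexrate} with $a=1/2$, then its rate constant satisfies \eqref{sumrule}. Terms with $R(\mu_j)=\infty$ count as zero.
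\end{proposition}

The proof uses the following estimate of the decrease of $S$ across one scale.

\begin{lemma}[Decrease of the growth rate]\label{le:slit}
Let $6/\tau\le r\le\sqrt L$, $0<\delta\le r/4$ and $\gamma>0$. Let $J\subset[r/2,3r/4]$ be compact, of measure at least $r/8$. If $\log|Q(x+i\delta)|\le S(r)\delta-\gamma$ for all $x\in J$, then
\[
S(r/2)\le S(r)-\frac{\gamma}{160\pi r}.
\]
\end{lemma}

\begin{proof}
Let $G$ be the Green function of $B_r$, and set
\[
W(\omega)=\frac1{2\pi\delta}\int_JG(\omega,x+i\delta)\,dx .
\]
This function is harmonic off $J+i\delta$ and vanishes on $\partial B_r$. Since $G$ is at most the Green function of the half plane,
\[
W(\omega)\le\frac1{4\pi\delta}\int_{\mathbb R}\log\frac{x^2+(\im\omega+\delta)^2}{x^2+(\im\omega-\delta)^2}\,dx=\frac{\min\{\im\omega,\delta\}}\delta\le1 .
\]
The maximum principle on $B_r\setminus(J+i\delta)$ therefore gives
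\begin{equation}\label{maxpr}
\log|Q(\omega)|\le S(r)\im\omega-\gamma W(\omega).
\end{equation}
For $r=1$, the conformal map $\omega\mapsto\omega+1/\omega$ shows that
\[
G(\omega,\zeta)=\frac12\log\Big(1+\frac{4\im\omega\,\im\zeta\,(1-|\omega|^2)(1-|\zeta|^2)}{|\omega-\zeta|^2\,|1-\omega\zeta|^2}\Big).
\]
If $|\omega|\le\frac12$ and $\zeta\in J+i\delta$, then $|\zeta|^2\le\frac58$ and the denominator is at most $(3/2)^4$. So the fraction is at least $\frac29\delta\im\omega$, and $G\ge\frac1{10}\delta\im\omega$. After rescaling, $W\ge\im\omega/(160\pi r)$ on $B_{r/2}$. Insert this in \eqref{maxpr}, and recall that $S(r/2)>0$ by Lemma~\ref{le:slope}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sumrule}]
By \eqref{exponent}, each term of the sum is at most $240$. In particular $R>0$, and it suffices to treat $j\ge2$. Take $\bar y=y_N$ and $\tau=cN^{1/4}$, and let $N\to\infty$.

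Fix $j\ge2$ with $R(\mu_j)<\infty$. Put $r=2\sqrt{\mu_j}$, $S=S(r)$ and $A=45R(\mu_j)\tau/c$. For each $\lambda\in[\mu_j,L]$, \eqref{variance} gives $\limsup_Nm(\lambda)/\tau\le8\lambda R(\mu_j)/c$. Thus
\begin{equation}\label{mA}
m(\lambda)\le\lambda A/5\qquad\text{for all large $N$, depending on $\lambda$.}
\end{equation}
Lemma~\ref{le:slope} at radius $2r\le\sqrt L$ now shows that $\tau/3\le S\le5Ar$ for large $N$. So $\delta=S/(20A)$ is at most $r/4$.

By \eqref{mA} and dominated convergence, the compact set
\[
J=\{x\in[r/2,3r/4]:\ m(x^2)\le x^2A/5\}
\]
has measure at least $r/8$ for large $N$. For $x\in J$ we have $|(x+i\delta)^2/x^2-1|^2\le5\delta^2/x^2$. Lemma~\ref{le:carleman} with $\lambda=x^2$ gives, uniformly on $J$,
\[
\log|Q(x+i\delta)|\le A\delta^2+\mathcal O(\log N)=S\delta-\frac{19S^2}{400A}+\mathcal O(\log N).
\]
Since $S^2/A$ is of order $N^{1/4}$, Lemma~\ref{le:slit} applies for large $N$ with $\gamma=S^2/(25A)$. Hence
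\[
\frac1{S(\sqrt{\mu_j})}-\frac1{S(\sqrt{\mu_{j-1}})}\ge\frac{S(r)-S(r/2)}{S^2}\ge\frac1{4000\pi Ar}=\frac1{360000\pi\tau}\cdot\frac{c}{\sqrt{\mu_j}\,R(\mu_j)} .
\]
When $R(\mu_j)=\infty$, the resulting inequality holds because $S(\cdot)$ is nondecreasing.

Fix $n$, and take $N$ large enough for all of $j=2,\dots,n$. The left sides telescope to at most $1/S(\sqrt{\mu_n})\le3/\tau$. So the partial sums in \eqref{sumrule} are bounded by an absolute constant.
\end{proof}

\section{Derivation of the multiscale algorithm}\label{sec:deriv}

\subsection{Motivation in continuous time}
This subsection is heuristic, and is not used in the proofs. On $f_\mu$, the system behind \eqref{LO} oscillates with frequency about $\sqrt\mu$. Noise adds energy at the rate $h\sigma^2$, and Hessian damping \cite{AABR} removes it at the relative rate $\mu/\sqrt L$. This explains the constant in Proposition~\ref{prop:LO}.

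To damp slow oscillations more strongly, couple $y$ to a running average $z$ with a small weight $\phi$:
\[
\dot z=\nu(y-z),\qquad \dot y+\phi\dot z=p,\qquad\dot p=-\nabla f(y).
\]
To first order in $\phi$, the energy of the oscillation now decays at the rate $\phi\nu\mu/(\nu^2+\mu)$. This is of order $\phi\sqrt\mu$ when $\nu\asymp\sqrt\mu$. As $\mu$ is unknown, we use one average for each scale $\mu_j$. Their weights must be summable, which corresponds to \eqref{sumrule}.

Several momentum time scales were combined in \cite{Agg}. Evaluating gradients at averaged points appears in \cite{Lan,NS,SF}. We also add a pull towards $x_0$, as in dual averaging \cite{Xiao}, which removes the logarithm from the convex rate.

\subsection{The algorithm with variable learning rate}
Choose $c>0$ and weights $\phi_j\ge0$, $j\ge1$, with $\Phi=\sum_j\phi_j\le1/100$. From now on, for $k\ge-1$,
\[
w_k=\frac6{k+32},\qquad h_k=\min\Big\{\frac1{\sqrt{8L}},\frac c{(k+32)^{3/4}}\Big\},\qquad t_k=\frac{h_k}{w_k},
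\]
\[
\nu_j=\frac{\sqrt{\mu_j}}{80},\qquad\theta^j_k=\max\{\nu_jh_k,w_k\}.
\]
Start from $z_0^j=x_0$ and $p_0=0$. At step $k$, define $y_k$ by the linear equation
\begin{equation}\label{MS1}\tag{MS1}
(y_k-x_k)+\sum_j\phi_j\theta_k^j(y_k-z_k^j)+4w_k(y_k-x_0)=p_k,
\end{equation}
and update
\begin{equation}\label{MS2}\tag{MS2}
\left\{
\begin{aligned}
x_{k+1}&=y_k-2h_k^2\,\widehat g_k,\\
z^j_{k+1}&=z^j_k+\theta^j_k(y_k-z_k^j),\\
p_{k+1}&=(1-2w_k)p_k-h_k^2\,\widehat g_k .
\end{aligned}\right.
\end{equation}
This is a scheduled method. By \eqref{MS1}, $y_k$ is a convex combination of $x_k$, the averages $z^j_k$, and the fast variable $v_k=x_0+p_k/(4w_k)$. The averages with $\nu_jt_k\le1$ all coincide, so only $\mathcal O(\log k)$ vectors are stored at step $k$.

\section{Multiscale algorithm: Convex and strongly convex cases}\label{sec:upper}

Take $x^*=0$ and $f^*=0$. Besides convexity and smoothness, we assume only that
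\begin{equation}\label{growth}
f(x)\ge\frac\mu2|x|^2\quad\text{for all }x,
\end{equation}
where $0\le\mu\le L$. The convex case is $\mu=0$. Call the index $j$ \emph{slow} if $\mu_j\le\mu$, and \emph{fast} otherwise. Set
\[
\Gamma=\Gamma(\mu)=\sum_{j\text{ slow}}\phi_j\nu_j,\qquad\epsilon=\frac\Gamma2,\qquad q_k=\frac1{t_k^2(1+\Gamma t_k)},
\]
\[
\rho_k=2w_k+\epsilon h_{k+1},\qquad\eta_k=h_k^2(1-\Gamma h_{k+1}).
\]
With $n=k+32$ we have $(\frac n{n+1})^{3/4}\le h_{k+1}/h_k\le1$ and $1\le t_{k+1}/t_k\le\frac{n+1}n$. Also $\Gamma h_k\le1/100$. It follows that $\rho_k$ is decreasing, and
\begin{equation}\label{facts}
\begin{gathered}
w_k+\epsilon h_k\le\rho_k\le\tfrac12,\qquad \tfrac12h_k^2\le\eta_k\le h_k^2,\\
\eta_{k}\le(1+w_{k+1})\eta_{k+1},\qquad (1-\tfrac12w_k)q_k\le q_{k+1}\le q_k .
\end{gathered}
\end{equation}

\subsection{Dissipation of the Lyapunov function}
Write $X_k=\E f(x_k)$, $Y_k=\E f(y_k)$ and $G_k=\E|\nabla f(y_k)|^2$. These are finite because $\nabla f$ is Lipschitz. Define
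\[
F^j_0=f(x_0),\qquad F^j_{k+1}=(1-\theta^j_k)F^j_k+\theta^j_kY_k .
\]
By convexity, $\E f(z^j_k)\le F^j_k$. Let $M_k=\max\{X_k,Y_k,\sup_jF^j_k\}$.

\begin{definition}
Let
\[
Z_k=\sum_{j\text{ slow}}\phi_j\nu_jz^j_k-\epsilon\Big(x_k+\sum_j\phi_jz_k^j\Big),\qquad U_k=p_k+4w_kx_0+h_kZ_k .
\]
The Lyapunov function is
\[
\mathcal E_k=\frac{\E|U_k|^2}{2\eta_{k-1}}+(1+2\rho_{k-1})X_k+\sum_{j\text{ fast}}\phi_jF^j_k .
\]
\end{definition}

\begin{proposition}\label{prop:dissip}
With $A_k=c^4\sigma^2+512D^2w_k/\rho_k$, we have for all $k\ge0$
\[
\mathcal E_{k+1}\le\Big(1-\frac{\rho_k}2\Big)\mathcal E_k+\frac{\rho_k}2\Big(A_kq_k+\frac{M_k}{16}\Big).
\]
\end{proposition}

We estimate the function values and the quadratic term separately.

\begin{lemma}[Dissipation of the function values]\label{le:f}
\begin{multline*}
(1+2\rho_k)X_{k+1}+\sum_{j\text{ fast}}\phi_j(F^j_{k+1}-F^j_k)\\
\le(1+\rho_{k-1})X_k+\E\langle\nabla f(y_k),U_k\rangle+h_k^2(\sigma^2-G_k)+\rho_k\Phi M_k .
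\end{multline*}
\end{lemma}

\begin{proof}
By \eqref{MS1},
\[
U_k=\Big(1+4w_k+\sum_j\phi_j\theta^j_k\Big)y_k-(1+\epsilon h_k)x_k-\sum_j\phi_j\big(\theta^j_k+\epsilon h_k-\nu_jh_k\mathbf 1_{j\text{ slow}}\big)z^j_k .
\]
The coefficients of $x_k$ and $z_k^j$ are nonpositive, and the sum of all the coefficients is $4w_k+(\Gamma-\epsilon(1+\Phi))h_k\ge0$. So $U_k$ is a nonnegative combination of the vectors $y_k-u$, with $u\in\{x_k,z^j_k,0\}$. To each we apply $\langle\nabla f(y_k),y_k-u\rangle\ge f(y_k)-f(u)$.

For fast $j$, use $\theta^j_k(Y_k-F^j_k)=F^j_{k+1}-F^j_k$. For slow $j$, use $0\le\theta_k^j-\nu_jh_k\le w_k$. This gives
\begin{multline*}
\E\langle\nabla f(y_k),U_k\rangle\ge(1+4w_k+\Gamma h_k)Y_k-(1+\epsilon h_k)X_k\\
+\sum_{j\text{ fast}}\phi_j(F^j_{k+1}-F^j_k)-(w_k+\epsilon h_k)\Phi M_k .
\end{multline*}
Here $4w_k+\Gamma h_k\ge2\rho_k$, $\epsilon h_k\le\rho_{k-1}$ and $w_k+\epsilon h_k\le\rho_k$. Finally, smoothness and $Lh_k^2\le1/8$ give
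\[
X_{k+1}\le Y_k-\tfrac74h_k^2G_k+\tfrac14h_k^2\sigma^2 .
\]
Multiply this by $1+2\rho_k\in[1,2]$ and combine the two inequalities.
\end{proof}

\begin{lemma}[Dissipation of the quadratic term]\label{le:U}
\[
\frac{\E|U_{k+1}|^2}{2\eta_k}\le\Big(1-\frac{\rho_k}2\Big)\frac{\E|U_k|^2}{2\eta_{k-1}}-\E\langle\nabla f(y_k),U_k\rangle+h_k^2(G_k+\sigma^2)+\frac{128w_k^4D^2}{\rho_kh_k^2}+\frac{\rho_kM_k}{64}.
\]
\end{lemma}

\begin{proof}
By \eqref{MS1} and \eqref{MS2}, the increment of $x_k+\sum_j\phi_jz^j_k$ is $p_k+4w_k(x_0-y_k)-2h_k^2\widehat g_k$. Substituting in the definition of $U_{k+1}$ gives
\[
U_{k+1}=(1-\rho_k)U_k-\eta_k\widehat g_k+d_k,
\]
where
\begin{multline*}
d_k=4(w_{k+1}-w_k+2w_k^2)x_0+(h_{k+1}-h_k+\rho_kh_k)Z_k\\
+h_{k+1}\Big(\sum_{j\text{ slow}}\phi_j\nu_j\theta^j_k(y_k-z^j_k)+2\Gamma w_ky_k\Big).
\end{multline*}
The coefficient of $x_0$ lies in $[0,8w_k^2]$, and that of $Z_k$ lies in $[0,\rho_kh_k]$. If $\mu=0$, only the first term is present.

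If $\mu>0$, then by \eqref{growth} the vectors $x_k,y_k,z^j_k$ have $L^2$ norm at most $\ell=\sqrt{2M_k/\mu}$. Put $\bar\nu=\sqrt\mu/80$. Then $\Gamma\le\bar\nu/100$, and $\theta^j_k\le\bar\nu h_k+w_k$ for slow $j$. So the remaining terms have $L^2$ norm at most
\[
h_k\ell\,\big(2\Gamma\rho_k+2\bar\nu\Gamma h_k+4\Gamma w_k\big)\le h_k\ell\rho_k(4\Gamma+4\bar\nu)\le5\bar\nu h_k\ell\rho_k=\tfrac1{16}\rho_kh_k\sqrt{2M_k}.
\]
In both cases,
\[
\E|d_k|^2\le128w_k^4D^2+\tfrac1{64}\rho_k^2h_k^2M_k .
\]
By convexity of the squared norm, with weights $1-\rho_k$ and $\rho_k$,
\[
|U_{k+1}|^2\le(1-\rho_k)|U_k|^2-2\eta_k\langle\widehat g_k,U_k\rangle+\frac{\eta_k^2}{1-\rho_k}|\widehat g_k|^2+\frac{|d_k|^2}{\rho_k}.
\]
Take expectations, noting that $U_k$ is determined by the past, and divide by $2\eta_k$. The claim follows from \eqref{facts} and $(1-\rho_k)(1+w_k)\le1-\rho_k/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dissip}]
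Add Lemmas~\ref{le:f} and~\ref{le:U}. The inner products and the terms $G_k$ cancel. Since $\rho_k\le\rho_{k-1}\le1/2$, we have $1+\rho_{k-1}\le(1-\rho_k/2)(1+2\rho_{k-1})$. Inserting the factor $1-\rho_k/2$ in front of $\sum_{j\text{ fast}}\phi_jF^j_k$ costs at most $\rho_k\Phi M_k/2$. Thus
\[
\mathcal E_{k+1}\le\Big(1-\frac{\rho_k}2\Big)\mathcal E_k+\frac{\rho_k}2\Big(3\Phi+\frac1{32}\Big)M_k+\frac{w_k^3}{h_k^2}\Big(\frac{2h_k^4}{w_k^3}\sigma^2+128\frac{w_k}{\rho_k}D^2\Big).
\]
To conclude, use $3\Phi\le1/32$, $h_k^4/w_k^3\le c^4/216$, and
\[
w_k^3/h_k^2=(w_k+\Gamma h_k)q_k\le2\rho_kq_k .\qedhere
\]
\end{proof}

\subsection{Convergence rates for the last iterate}

\begin{proposition}\label{prop:rate}
Let $f$ be convex and $L$-smooth, and satisfy \eqref{growth}. Then \eqref{MS1}--\eqref{MS2} satisfies, for all $k\ge0$,
\[
\E[f(y_k)-f^*]\le\frac{8(c^4\sigma^2+256D^2)}{t_k^2\,(1+\Gamma(\mu)t_k)} .
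\]
If $\Gamma(\mu)>0$, then moreover $R(\mu)\le1728\,c/\Gamma(\mu)$.
\end{proposition}

\begin{proof}
We use a comparison principle. Suppose $u_{k+1}\le(1-\theta_k)u_k+\theta_kaq_k$, with $a\ge0$ and $w_k\le\theta_k\le1$. Since $q_{k+1}\ge(1-w_k/2)q_k$,
\begin{equation}\label{compare}
(u_{k+1}-2aq_{k+1})_+\le(1-w_k)(u_k-2aq_k)_+ .
\end{equation}
Also, convexity and $G_k\le2LY_k$ give $X_{k+1}\ge Y_k-2h_k^2G_k\ge Y_k/2$. Hence
\begin{equation}\label{XY}
X_k\le\mathcal E_k,\qquad Y_k\le2\mathcal E_{k+1}.
\end{equation}

Let $A=c^4\sigma^2+256D^2$, so that $A_k\le A$. At $k=0$ we have $|U_0|\le D$, $f(x_0)\le LD^2/2$ and $1/q_0\le57h_0^2$. Therefore $\mathcal E_0\le2D^2/h_0^2\le2Aq_0$.

Fix $N$, and let $B=\max_{k\le N}\max\{X_k,Y_k\}/q_k$. Applying \eqref{compare} to each $F^j$ shows that $M_k\le2Bq_k$ for $k\le N$. Next apply \eqref{compare} to Proposition~\ref{prop:dissip}, with $\theta_k=\rho_k/2$. We obtain
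\[
\mathcal E_k\le2(A+B/8)q_k,\qquad k\le N+1 .
\]
By \eqref{XY}, $B\le4A+B/2$. So $B\le8A$, which is the first claim.

Now let $\Gamma>0$. Then $w_k/\rho_k\to0$, and so $A_k\to c^4\sigma^2$. Let $B_\infty=\limsup\max\{X_k,Y_k\}/q_k$, which is finite. We repeat the argument starting from a large index. By \eqref{compare}, the initial values contribute $\mathcal O(\prod_{i<k}(1-w_i))=\mathcal O(k^{-6})=o(q_k)$, uniformly in $j$. Thus
\[
\limsup M_k/q_k\le2B_\infty,\qquad\limsup\mathcal E_k/q_k\le2(c^4\sigma^2+B_\infty/8),
\]
and \eqref{XY} gives $B_\infty\le8c^4\sigma^2$. The second claim follows from $q_k\sim216/(\Gamma c^3k^{3/4})$.
\end{proof}

\begin{remark}
The weights $\phi_j=1/(200j^2)$ give $1/\Gamma(\mu)\le C\log^2(4L/\mu)/\sqrt\mu$. Also $1/t_k\le C(\sqrt L/k+c^{-1}k^{-1/4})$. With $c^2=D/\sigma$, Proposition~\ref{prop:rate} yields \eqref{intro1} and \eqref{intro2}.
\end{remark}

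Other choices of weights give the converse to Proposition~\ref{prop:sumrule}.

\begin{proposition}\label{prop:converse}
Let $c>0$, and let $\bar R:(0,L]\to(0,\infty)$ be nonincreasing, with
\[
\sum_{j\ge0}\frac c{\sqrt{\mu_j}\,\bar R(\mu_j)}\le1 .
\]
There is a scheduled method which satisfies \eqref{convexrate} with $a=1/2$ and constant $c$, and which has $R(\mu)\le C\bar R(\mu)$ for all $\mu\in(0,L]$. For every convex $L$-smooth $f$ and every $k\ge1$, it also satisfies
\[
\E[f(y_k)-f^*]\le C(D^2+c^4\sigma^2)\Big(\frac L{k^2}+\frac1{c^2\sqrt k}\Big).
\]
\end{proposition}

\begin{proof}
Run \eqref{MS1}--\eqref{MS2} with $400c$ in place of $c$, and with
\[
\phi_{j+1}=\frac c{100\sqrt{\mu_j}\,\bar R(\mu_j)},\qquad j\ge0 .
\]
The convex bound is Proposition~\ref{prop:rate} with $\mu=0$. For $\sigma=0$ and large $k$, that proposition gives an error of at most $2048\cdot36\,D^2/((400c)^2\sqrt k)$, which implies \eqref{convexrate}. If $\mu_{j+1}\le\mu\le\mu_j$, then
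\[
\Gamma(\mu)\ge\phi_{j+1}\nu_{j+1}=\frac c{16000\,\bar R(\mu_j)}\ge\frac c{16000\,\bar R(\mu)} .
\]
The bound on $R$ now follows from the second part of Proposition~\ref{prop:rate}.
\end{proof}

\end{document}
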